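\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\begin{document}
\title{A Scaling Law for the Optimism of Burst Probing in Tandems of Links with iid Service Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burst probing estimates the non-stationary service curve of a network from the departures that are observed under saturation. Becker and Fidler showed that the method is too optimistic for systems in series, because their service is super-additive. We ask by how much: if an estimate promises a violation probability of $\varepsilon$, what is its true violation probability? We answer the question for $n$ links in discrete time whose service increments are iid over slots and links, and whose wake-up times are arbitrary but independent of the increments. At time $t$, the true violation probability is at most $\varepsilon (C\Lambda)^{n-1}$, where $\Lambda = 1+\ln(K/\varepsilon)/(n-1)$, $K = 1+\lfloor \log_2 t \rfloor$, and $C$ is an absolute constant. The bound holds for every distribution of the increments and every shape of the curve. For Bernoulli links and sufficiently large $t$, we construct burst estimates that attain it up to the value of $C$, or else fail with constant probability. In particular, the iterated logarithm of $t$ cannot be removed. The upper bound follows from a concatenation theorem that carries any service envelope of one link over to the entire tandem without lowering the envelope. It also bounds the transient end-to-end backlog and delay distributions by those of a single link, for arbitrary arrivals that are independent of the service.
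\end{abstract}

\section{Introduction}
\label{sec:introduction}
A simple way to measure the service of a network is to saturate it and to record the departures. The method needs no prior knowledge of the network, and it captures transient phases, such as the wake-up of a wireless link. It is also the basis of trace-driven emulation, where the recorded departures are replayed as the transmission opportunities of a single link~\cite{winstein}.

In the network calculus~\cite{chang,leboudec}, the recorded departures are the burst response of a min-plus linear system~\cite{liebeherr:availbw}. Becker and Fidler~\cite{becker:itc,becker:journal} use random burst responses to estimate a non-stationary service curve with a nominal violation probability $\varepsilon$. The estimate is valid if the service is additive over time. They prove that the service of a tandem is in general only super-additive, so that the burst response overstates it, and they add a second phase, called minimal probing, that measures the required correction. Their simulations of up to four links with random sleep scheduling show two effects side by side: the sample paths deviate significantly from additivity, and yet the correction is small. Their analysis bounds the correction by the deviation from additivity. It does not say how often the uncorrected estimate fails, and it leaves the possibility that this probability is unrelated to $\varepsilon$.

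In this work, we determine how the true violation probability of burst estimates scales in the worst case. We consider the tandem model of~\cite{becker:itc}, i.e., $n$ links with independent and identically distributed (iid) service increments that start after random wake-up times, but we permit any distribution of the increments and of the wake-up times. For fixed $n$, we prove that the nominal probability $\varepsilon$ at time $t$ is exceeded at most by a factor of order
\begin{equation*}
\bigl(\ln(1/\varepsilon) + \ln\ln t\bigr)^{n-1} .
\end{equation*}
For Bernoulli links and large enough $t$, some burst estimates attain this factor, up to the point where they fail with constant probability. If $n$ varies, our upper and lower bounds agree up to a constant factor per link. Hence, super-additivity leaves the exponent of $\varepsilon$ intact if $\ln(1/\varepsilon)$ is large compared to $n+\ln\ln t$. On the other hand, a burst estimate can fail most of the time if the tandem has of the order of $\ln(1/\varepsilon)$ links, or if it has two links and $t$ is very large.

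The upper bound is a concatenation theorem of its own. Known theorems lower the service curve at each hop~\cite{ciucu:scaling}, pay a factor that is linear in a time scale~\cite{burchard}, or are built on exponential moments~\cite{fidler:mgf,ciucu:polyexp}. For the present model, we keep an arbitrary envelope unchanged and use nothing but its exact violation probability at one link. The core is an inequality for last passage percolation with arbitrary iid weights that to our knowledge is new. Our constants are explicit but large, so that the results are scaling laws rather than rules for dimensioning.

The paper is organized in the following way. Sec.~\ref{sec:model} defines the tandem and the burst estimates. Sec.~\ref{sec:results} states the bounds and their consequences. The upper bound is derived in Sec.~\ref{sec:upper} and the lower bound in Sec.~\ref{sec:lower}. Related results and techniques are credited where they become relevant. Sec.~\ref{sec:conclusion} concludes.

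\section{System Model}
\label{sec:model}
This section recalls the model of random sleep scheduling (Sec.~\ref{sec:tandem}) and the burst response method (Sec.~\ref{sec:burst}) from~\cite{becker:itc}. Time is discrete, and intervals are sets of integers.

\subsection{Tandems with Random Sleep Scheduling}
\label{sec:tandem}
We consider $n \ge 2$ work-conserving links in series. Link $i$ wakes up at time $T^i \ge 0$ and afterwards can serve $Z^i(v) \ge 0$ units of data in slot $v$. Its service process is
\begin{equation*}
S^i(\tau,t) = \sum_{v=\tau+1}^{t} Z^i(v) \, 1_{v > T^i} .
\end{equation*}
Unless stated otherwise, the increments $Z^i(v)$ are iid over $i$ and $v$, and the vector $(T^1,\dots,T^n)$ is independent of them. The distributions are arbitrary, and the wake-up times may depend on each other. We write $T = \max_i T^i$. A tilde marks the processes $\widetilde{S}$ that have the same increments but no sleep.

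Cumulative arrivals $A(t)$ result in the departures $D(t) = \min_{\tau \in [0,t]} \{A(\tau) + S^{net}(\tau,t)\} =: A \otimes S^{net}(t)$, where $S^{net} = S^1 \otimes \dots \otimes S^n$~\cite{chang}. We call a non-decreasing map $\pi$ from an interval of slots to $\{1,\dots,n\}$ a \emph{route}. Expanding the min-plus convolution gives
\begin{equation}
S^{net}(\tau,t) = \min_{\pi} \sum_{v=\tau+1}^{t} Z^{\pi(v)}(v) \, 1_{v > T^{\pi(v)}} ,
\label{eq:routes}
\end{equation}
where $\pi$ ranges over the routes on $(\tau,t]$. The sum is the \emph{weight} of the route.

\subsection{Burst Estimates}
\label{sec:burst}
An infinite burst at time zero produces the departures $S^{net}(0,t)$. Burst probing takes their increments
\begin{equation*}
S^{br}(\tau,t) = S^{net}(0,t) - S^{net}(0,\tau)
\end{equation*}
for the service in $(\tau,t]$. Fix $t \ge 1$ and select any set $\Psi_t$ of burst responses with $\mathsf{P}[\Psi_t] \ge 1-\varepsilon$. We refer to
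\begin{equation}
\mathcal{S}^{\varepsilon}_{br}(\tau,t) = \inf_{\psi \in \Psi_t} S^{br}_{\psi}(\tau,t)
\label{eq:estimate}
\end{equation}
as a \emph{burst estimate of level} $\varepsilon$. The probability of $\Psi_t$ is its true probability, i.e., we do not consider errors that are due to a finite number of measurements.

Given a curve $\mathcal{S}(\tau,t)$, we define its \emph{violation probability} with respect to a service process $S$ as
\begin{equation*}
\mathsf{V}[S] = \mathsf{P}[\exists \tau \in [0,t] : S(\tau,t) < \mathcal{S}(\tau,t)] .
\end{equation*}
A burst estimate has $\mathsf{V}[S^{br}] \le \varepsilon$ by construction. The quantity that matters is, however, $\mathsf{V}[S^{net}]$, since
\begin{equation}
\mathsf{P}[D(t) < A \otimes \mathcal{S}^{\varepsilon}_{br}(t)] \le \mathsf{V}[S^{net}]
\label{eq:guarantee}
\end{equation}
for all arrivals. The minimal probe of~\cite{becker:itc}, $A(\tau) = \mathcal{S}^{\varepsilon}_{br}(0,t) - \mathcal{S}^{\varepsilon}_{br}(\tau,t)$, attains~\eqref{eq:guarantee} with equality. Indeed, it has $A \otimes \mathcal{S}^{\varepsilon}_{br}(t) = A(t)$, and its backlog $A(t)-D(t)$ is
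\begin{equation}
B_{mp}(t) = \max_{\tau \in [0,t]} \{\mathcal{S}^{\varepsilon}_{br}(\tau,t) - S^{net}(\tau,t)\} .
\label{eq:mp}
\end{equation}
Thus, $\mathsf{V}[S^{net}]$ is also the probability that minimal probing observes a backlog at $t$.

As a reference system we use the last link alone, with its wake-up postponed to $T$. With $\tau' = \min\{\max\{\tau,T\},t\}$, its service process is $S^{one}(\tau,t) = \widetilde{S}^n(\tau',t)$.
\begin{lem}[Ordering of sample paths]
\label{lem:order}
For all $t \ge \tau \ge 0$,
\begin{equation*}
\widetilde{S}^{net}(\tau',t) \le S^{net}(\tau,t) \le S^{br}(\tau,t) \le S^{one}(\tau,t) .
\end{equation*}
\end{lem}
The second inequality is the super-additivity from~\cite{becker:itc}. The third shows that the burst response cannot hide poor service at the last link.
\begin{proof}[Proof of Lemma~\ref{lem:order}]
For the first inequality, drop the non-negative terms with $v \le \tau'$ from~\eqref{eq:routes}. For the second, cut a minimal route on $(0,t]$ at $\tau$. For the third, note that $S^{net}(0,s)=0$ for $s \le T$, as a route can stay at the link that wakes up last. Hence, $S^{net}(0,\tau) = S^{net}(0,\tau')$. Continuing a minimal route on $(0,\tau']$ at link $n$ gives $S^{net}(0,t) \le S^{net}(0,\tau') + \widetilde{S}^n(\tau',t)$.
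\end{proof}

\section{Violation Probability of Burst Estimates}
\label{sec:results}
We first state the upper and the lower bound (Sec.~\ref{sec:bounds}). We then derive service curves and performance bounds and compare them with the literature (Sec.~\ref{sec:consequences}). Two examples show why assumptions on the increments are needed (Sec.~\ref{sec:assumptions}).

\subsection{Upper and Lower Bound}
\label{sec:bounds}
Let $K = 1+\lfloor \log_2 t \rfloor$ be the number of dyadic time scales up to $t$. For $\varepsilon \in (0,1]$ we define
\begin{equation*}
\Lambda = 1 + \frac{\ln(K/\varepsilon)}{n-1}, \qquad \Phi_t(\varepsilon) = 126 \, \varepsilon \, (2800 \Lambda)^{n-1} ,
\end{equation*}
and $\Phi_t(0)=0$. The function $\Phi_t$ is increasing and concave, see Sec.~\ref{sec:upper}.
\begin{thm}[Upper bound]
\label{thm:upper}
Consider the tandem of Sec.~\ref{sec:tandem}. For every $t \ge 1$ and every curve $\mathcal{S}(\tau,t)$,
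\begin{equation*}
\mathsf{V}[S^{one}] \le \mathsf{V}[S^{br}] \le \mathsf{V}[S^{net}] \le \Phi_t(\mathsf{V}[S^{one}]) .
\end{equation*}
The curve may be random if $(\mathcal{S},T^1,\dots,T^n)$ is independent of the increments. In particular, every burst estimate of level $\varepsilon$ has $\mathsf{V}[S^{net}] \le \Phi_t(\varepsilon)$.
\end{thm}
For comparison, a union bound over the routes in~\eqref{eq:routes} costs a factor of $\binom{t+n-1}{n-1}$. Theorem~\ref{thm:upper} says that, up to a constant per link, the number of slots $t$ in this factor can be replaced by $\ln(K/\varepsilon)$. The next theorem shows that no further reduction is possible.
\begin{thm}[Lower bound]
\label{thm:lower}
Let the increments be Bernoulli with parameter $1/2$. Let $\varepsilon \in (0,1/2]$, $t \ge (32n/\varepsilon)^8$, and $\mathsf{P}[T > t/2] \le \varepsilon/4$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
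\item There is a burst estimate of level $\varepsilon$ with
\begin{equation*}
\mathsf{V}[S^{net}] \ge \frac{y}{1+y}, \quad \text{where } y = \frac{\varepsilon}{1280} \Bigl(\frac{\Lambda}{11}\Bigr)^{n-1} .
\end{equation*}
\item If $n-1 \ge 64 \ln(8/\varepsilon)$, there is a burst estimate of level $\varepsilon$ with $\mathsf{V}[S^{net}] \ge 1 - 64/(n-1) \ge 1/2$.
\end{enumerate}
\end{thm}
Since $y/(1+y) \ge \min\{1,y\}/2$, part i) matches Theorem~\ref{thm:upper} up to a constant factor per link. For fixed $n$ and $\varepsilon$, the lower bound tends to one as $t \rightarrow \infty$. The links that are simulated in~\cite{becker:itc}, which have geometric wake-up times, satisfy the assumptions for large $t$. We note that Theorem~\ref{thm:upper} covers every rule for selecting $\Psi_t$, whereas Theorem~\ref{thm:lower} constructs particular selections. It makes no claim about the greedy rule that is implemented in~\cite{becker:itc}.

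\subsection{Service Curves and Performance Bounds}
\label{sec:consequences}
From $1+x \le 2e^{x/2}$ we have $\Lambda^{n-1} \le 2^{n-1}\sqrt{K/\varepsilon}$. With $5600 < e^9$, this gives the simpler bound
\begin{equation}
\Phi_t(\varepsilon) \le e^{9n} \sqrt{K\varepsilon} .
\label{eq:simple}
\end{equation}
Consequently, burst responses alone yield a valid service curve, and they bound the result of the second probing phase in advance.
\begin{cor}[Single-phase estimation]
\label{cor:single}
Consider the tandem of Sec.~\ref{sec:tandem}, let $\varepsilon \in (0,1)$, and let $\varepsilon' = \varepsilon^2 e^{-18n}/K$. Every burst estimate of level $\varepsilon'$ has $\mathsf{V}[S^{net}] \le \varepsilon$. Further, the backlog~\eqref{eq:mp} of the minimal probe for level $\varepsilon$ satisfies
\begin{equation*}
\mathsf{P}\Bigl[B_{mp}(t) > \max_{\tau \in [0,t]} \{\mathcal{S}^{\varepsilon}_{br}(\tau,t) - \mathcal{S}^{\varepsilon'}_{br}(\tau,t)\}\Bigr] \le \varepsilon .
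\end{equation*}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:single}]
By~\eqref{eq:simple}, $\Phi_t(\varepsilon') \le \varepsilon$. Hence, with probability at least $1-\varepsilon$ it holds that $S^{net}(\tau,t) \ge \mathcal{S}^{\varepsilon'}_{br}(\tau,t)$ for all $\tau \in [0,t]$. Insertion into~\eqref{eq:mp} completes the proof.
\end{proof}

Next, we feed the same arrivals to the tandem and to the reference link. We compare the backlogs $B(t) = A(t)-D(t)$ and the delays $W(t) = \inf\{d \ge 0 : A(t) \le D(t+d)\}$.
\begin{cor}[Backlog and delay]
\label{cor:backlog}
Consider the tandem of Sec.~\ref{sec:tandem} and any arrival process that is independent of the service. For all $b \ge 0$ and integers $d \ge 0$,
\begin{align*}
\mathsf{P}[B^{net}(t) > b] &\le \Phi_t(\mathsf{P}[B^{one}(t) > b]), \\
\mathsf{P}[W^{net}(t) > d] &\le \Phi_{t+d}(\mathsf{P}[W^{one}(t) > d]) .
\end{align*}
Both bounds remain true if the reference link is replaced by a link with service process $S^{br}$.
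\end{cor}
The last statement limits the extent to which trace-driven emulation of such a tandem understates tail probabilities.
\begin{proof}[Proof of Corollary~\ref{cor:backlog}]
The event $B(t) > b$ is the violation of the curve $\mathcal{S}(\tau,t) = A(t)-A(\tau)-b$. The event $W(t) > d$ is the violation of $\mathcal{S}(\tau,t+d) = A(t)-A(\tau)$ at time $t+d$. Apply Theorem~\ref{thm:upper} and the monotonicity of $\Phi_t$.
\end{proof}

The concatenation of statistical service curves has been studied extensively. The violation probability of the network service curve in~\cite{burchard} grows linearly with a bound on the relevant time scale. This factor is avoided in~\cite{ciucu:scaling} by giving up some service rate at each hop. These theorems permit dependent and heterogeneous links, which Theorem~\ref{thm:upper} does not. For independent links, moment generating functions~\cite{fidler:mgf} and martingales~\cite{bouillard} yield better bounds, which take these transforms as their input rather than a given envelope. Closest in form to our result is the work of Ciucu and Mehri~\cite{ciucu:polyexp}. They refine the logarithmic asymptotics of~\cite{ganesh} and bound the stationary waiting time in a tandem of queues with light-tailed service times by a polynomial times an exponential. The coefficients depend on the distributions. For slotted homogeneous tandems at finite $t$, Corollary~\ref{cor:backlog} shows that a polynomial correction is universal. It applies to the exact single-link probability, whether or not this decays exponentially, and to non-stationary arrivals.

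As an illustration, consider links without sleep and arrivals with iid increments. Let $\varrho(\theta) = \mathsf{E}[e^{\theta(A(1)-Z^n(1))}]$ and let $\gamma>0$ satisfy $\varrho(\gamma) \le 1$. Kingman's bound $\mathsf{P}[B^{one}(t) > b] \le e^{-\gamma b}$~\cite{kingman} and~\eqref{eq:simple} show that the end-to-end backlog exceeds
\begin{equation*}
b = \frac{18 n + \ln K + 2\ln(1/\varepsilon)}{\gamma}
\end{equation*}
with probability at most $\varepsilon$. The method of~\cite{fidler:mgf} gives the tail bound $e^{-\theta b}(1-\varrho(\theta))^{-n}$ for all $t$, if $\theta > 0$ and $\varrho(\theta)<1$. Its cost per hop, $-\ln(1-\varrho(\theta))$, diverges as the utilization approaches one. Above, the cost per hop is a constant, at the price of a single term $\ln K$.

\subsection{Role of the Assumptions}
\label{sec:assumptions}
Lemma~\ref{lem:order} holds for every sample path, and $S^{net}$ is monotone in the increments. By coupling, Theorem~\ref{thm:upper} therefore extends to tandems with independent increments where the last link has iid increments and those of the other links are stochastically larger. For general heterogeneous links, or for links with memory, the theorem is false.

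First, let $n=2$, $T=0$, $Z^2(v)=1$, and let $Z^1(v)$ be iid and uniform on $\{0,4\}$. Then $S^{br}(t-1,t)=1$ unless the second queue is empty at $t-1$. This requires $S^1(0,t-1) \le t-1$, which has probability at most $e^{-(t-1)/8}$. Hence, there is a burst estimate of this level that promises one unit of service in slot $t$. However, $S^{net}(t-1,t)=0$ with probability $1/2$.

Secondly, we adapt the periodic example of~\cite{becker:itc}. Let each of two links serve one unit in every second slot, with independent uniform phases. The links are independent, identically distributed, and stationary. For $t \ge 3$, $S^{br}(t-2,t)=1$ holds surely. With probability $1/4$, the first link is idle in slot $t-1$ and the second in slot $t$, so that $S^{net}(t-2,t)=0$. Thus, the burst estimate of level zero has $\mathsf{V}[S^{net}] \ge 1/4$.

\section{Derivation of the Upper Bound}
\label{sec:upper}
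We reverse time and signs and phrase the problem in terms of random walks. Let $\xi_i(v)$, with rows $i \ge 1$ and columns $v \ge 1$, be iid real random variables. We write $\xi_i(s,u) = \sum_{v=s+1}^{u} \xi_i(v)$ and define
\begin{equation}
Y_h(u) = \max_{0 = s_0 \le s_1 \le \dots \le s_h = u} \; \sum_{i=1}^{h} \xi_i(s_{i-1},s_i) .
\label{eq:lpp}
\end{equation}
This is the maximal weight of a route through the first $h$ rows, also known as a last passage value. We call $s_1,\dots,s_{h-1}$ the \emph{switches} of the route. The process $X(u) = Y_1(u)$ is a random walk.
\begin{thm}[Boundary crossing]
\label{thm:walk}
For every distribution of the $\xi_i(v)$ and every $f : [1,t] \rightarrow \mathbb{R} \cup \{\infty\}$,
\begin{multline*}
\mathsf{P}[\exists u \in [1,t] : Y_n(u) > f(u)] \\ \le \Phi_t\bigl(\mathsf{P}[\exists u \in [1,t] : X(u) > f(u)]\bigr) .
\end{multline*}
\end{thm}
From now on, $k=n-1$ is the number of switches, and
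\begin{equation*}
\phi(p) = p \, \bigl(1+\ln(1/p)/k\bigr)^k, \qquad \phi(0)=0 .
\end{equation*}
With $x = 1+\ln(1/p)/k \ge 1$, the derivative of $\phi$ is $x^{k-1}(x-1)$. It is non-negative and decreases in $p$. Hence, $\phi$ is increasing and concave on $[0,1]$, and so is $\Phi_t(p) = 126 \cdot 2800^k K \phi(p/K)$.

The proof has three steps. A switch that is confined to a short block can be removed at the cost of a constant factor (Sec.~\ref{sec:removal}). On one dyadic time scale with crossing probability $p$, of the order of $k+\ln(1/p)$ blocks suffice (Sec.~\ref{sec:scale}). Finally, different time scales are nearly independent (Sec.~\ref{sec:combination}).

We use two standard inequalities. By Hoeffding's inequality~\cite{hoeffding}, the average of $r$ iid variables in $[0,1]$ falls short of its mean by $x \ge 0$ or more with probability at most $e^{-2rx^2}$. By L\'evy's inequality~\cite{petrov}, a random walk $M$ with symmetric steps satisfies $\mathsf{P}[\min_{\ell \le c} M(\ell) < -x] \le \mathsf{P}[|M(c)| > x]$ for $x \ge 0$.

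\subsection{Removal of Switches}
\label{sec:removal}
Suppose that a route of large weight switches to a new row $\ell$ slots before the end of a block. In the spirit of the proof of L\'evy's inequality, we want to argue that staying in the old row is at least as good with constant probability. The difficulty is that the entries of the new row are biased by the large weight. They can, however, be exchanged with entries of blocks that have no switch, and most of those are typical. A related averaging over disjoint groups appears in Peres' proof of the noise stability of weighted majority~\cite{peres}. We define $G_\ell(x) = \mathsf{P}[X(\ell) \ge x]$.
\begin{lem}[Typical groups]
\label{lem:pool}
Let $w$ be a power of two, $r \ge 1$ an integer, and $\zeta_1,\dots,\zeta_{rw}$ iid copies of $\xi_1(1)$. For $\ell \in [1,w]$ there are fixed non-empty families $\mathcal{I}_\ell$ of $\ell$-element subsets of $[1,rw]$ such that the averages
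\begin{equation*}
\Gamma_\ell = \frac{1}{|\mathcal{I}_\ell|} \sum_{I \in \mathcal{I}_\ell} G_\ell\Bigl(\sum_{v \in I} \zeta_v\Bigr)
\end{equation*}
satisfy $\mathsf{P}[\min_{\ell \in [1,w]} \Gamma_\ell < 1/8] \le 2e^{-r/32}$.
\end{lem}
It is important that the bound does not depend on $w$. A union bound over $\ell$ would lead to $\ln t$ instead of $\ln\ln t$ in Theorem~\ref{thm:upper}.
\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $M$ be a random walk with symmetric steps and $c$ a power of two. We claim that
\begin{equation}
\mathsf{P}[M(\ell) \ge 0, \, \forall \ell \in (c/2,c]] \ge 1/4 .
\label{eq:persistence}
\end{equation}
This is clear for $c=1$. Otherwise, let $M_1 = M(c/2)$ and $M_2 = M(c)-M(c/2)$, which are iid and symmetric. We condition on $M_1$ and, if $M_1 \ge 0$, apply L\'evy's inequality to the remaining steps. It follows that the probability in~\eqref{eq:persistence} is at least $\mathsf{P}[|M_2| \le M_1] \ge \mathsf{P}[|M_2| \le |M_1|]/2 \ge 1/4$.

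For each power of two $c \le w$, split $[1,rw]$ into $rw/c$ groups of size $c$. For $\ell \in (c/2,c]$, let $\mathcal{I}_\ell$ contain, for each group, the set of its first $\ell$ elements. To a group with partial sums $R(\ell)$ we assign
\begin{equation*}
\Pi = \min_{\ell \in (c/2,c]} G_\ell(R(\ell)) \in [0,1] .
\end{equation*}
If $X$ is independent of $R$, then $\Pi \ge \mathsf{P}[X(\ell) \ge R(\ell), \, \forall \ell \in (c/2,c] \mid R]$. Since $X-R$ has symmetric steps,~\eqref{eq:persistence} gives $\mathsf{E}[\Pi] \ge 1/4$. Each $\Gamma_\ell$ with $\ell \in (c/2,c]$ is at least the average of $\Pi$ over the groups. By Hoeffding's inequality, this average is below $1/8$ with probability at most $x^{w/c}$, where $x = e^{-r/32}$. The sum over $c$ is at most $x+x^2+x^3+\dots \le 2x$ if $x \le 1/2$. For $x > 1/2$ the lemma is trivial.
\end{proof}

\begin{lem}[Removal of switches]
\label{lem:removal}
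Let $w$ be a power of two, and let $r \ge 1$ and $m \ge k+r$ be integers. Let $Q$ be the sum of $m$ independent variables that are distributed as $Y_{k_b+1}(w)$ for $b \in [1,m]$, where $k_b \ge 0$ and $\sum_b k_b \le k$. For all $x$,
\begin{equation*}
\mathsf{P}[Q > x] \le 8^k \bigl( \mathsf{P}[X(mw) > x] + 2e^{-r/32} \bigr) .
\end{equation*}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:removal}]
We realize the $b$th summand on a separate block of iid entries with $k_b+1$ rows and $w$ columns. Select a block with $h := k_b \ge 1$, and let $Q'$ be the sum that results if the last row of this block is deleted. We show that
\begin{equation}
\mathsf{P}[Q > x] \le 8 \, \mathsf{P}[Q' > x] + 2e^{-r/32} .
\label{eq:onestep}
\end{equation}
After at most $k$ such steps, all blocks have one row and the sum is distributed as $X(mw)$. The lemma follows since $1+8+\dots+8^{k-1} \le 8^k$.

At least $r$ blocks have $k_b=0$. We call the $rw$ entries of $r$ such blocks the \emph{pool}. In the selected block, let $Y_h$ be defined by~\eqref{eq:lpp}, and let $\alpha(\ell)$ and $\beta(\ell)$ be the sums of the last $\ell$ entries of row $h+1$ and of row $h$, respectively. Let $R$ be the contribution of all other blocks. Then
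\begin{align}
Q &= \max_{\ell \in [0,w]} \{ Y_h(w-\ell) + \alpha(\ell) + R \}, \label{eq:q} \\
Q' &\ge Y_h(w-\ell) + \beta(\ell) + R \quad \text{for all } \ell \in [0,w] . \label{eq:qprime}
\end{align}
Let $E_\ell$ be the event that $\ell$ is the largest index for which the term in~\eqref{eq:q} exceeds $x$. These events partition $\{Q>x\}$. The event $E_\ell$ is determined by the terms with index at least $\ell$, which has two consequences:
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item $E_\ell$ does not depend on the last $\ell$ entries of row $h$.
\item $E_\ell$ depends on the last $\ell$ entries of row $h+1$ and on the entries of the pool only through their joint sum.
\end{enumerate}
By~\eqref{eq:qprime} and a),
\begin{equation*}
\mathsf{P}[Q' > x] \ge \sum_{\ell=0}^{w} \mathsf{P}[E_\ell, \, \beta(\ell) \ge \alpha(\ell)] = \sum_{\ell=0}^{w} \mathsf{E}[1_{E_\ell} G_\ell(\alpha(\ell))] .
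\end{equation*}
Exchanging the last $\ell$ entries of row $h+1$ with a fixed set of $\ell$ entries of the pool preserves the joint distribution and, by b), the event $E_\ell$. We average over the sets $\mathcal{I}_\ell$ of Lemma~\ref{lem:pool}, applied to the pool, and put $\Gamma_0=1$. This gives
\begin{equation*}
\mathsf{P}[Q' > x] \ge \sum_{\ell=0}^{w} \mathsf{E}[1_{E_\ell} \Gamma_\ell] \ge \frac{1}{8} \bigl(\mathsf{P}[Q > x] - 2e^{-r/32}\bigr) ,
\end{equation*}
which is~\eqref{eq:onestep}.
\end{proof}

\subsection{A Single Time Scale}
\label{sec:scale}
Next, we take a union bound over the blocks in which the switches occur. We do not take a union bound over the time of the crossing, as this would add one to the exponent $k$.
\begin{lem}[Single time scale]
\label{lem:scale}
Let $N$ be a power of two, $f : [N,2N) \rightarrow \mathbb{R} \cup \{\infty\}$, and $p = \mathsf{P}[\exists u \in [N,2N) : X(u) > f(u)]$. Then
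\begin{equation*}
\mathsf{P}[\exists u \in [N,2N) : Y_n(u) > f(u)] \le 14 \cdot 2800^k \phi(p) .
\end{equation*}
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:scale}]
There are $\binom{2N+k-1}{k}$ routes on $[1,2N)$, and every route on $[1,u]$ with $u<2N$ is an initial part of one of them. The partial sums along a fixed route are distributed as $X$. Hence, the probability in question is at most $\binom{2N+k-1}{k} p$, which settles the case $p=0$.

For $p>0$ let $r = \lceil 32 \ln(2/p) \rceil \le 32\ln(1/p)+24$, so that $2e^{-r/32} \le p$. For every positive integer $m \le 4(k+r)$,
\begin{equation}
\binom{m+k-1}{k} \le \Bigl(e\Bigl(5+\frac{4r}{k}\Bigr)\Bigr)^k \le 350^k \, \frac{\phi(p)}{p} ,
\label{eq:count}
\end{equation}
where we used $5+4r/k \le 128(1+\ln(1/p)/k)$. If $N < k+r$, the lemma follows from~\eqref{eq:count} with $m=2N$. Otherwise, let $w$ be the largest power of two with $(k+r)w \le N$. Then $w$ divides $N$, and $(0,2N]$ consists of $m = 2N/w \le 4(k+r)$ blocks of length $w$.

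A \emph{type} is a sequence $1 \le b_1 \le \dots \le b_k \le m$. For a given type, we define
\begin{equation*}
u_0 = \max\{N,(b_k-1)w\}, \qquad u_1 = \max\{N,b_k w\} .
\end{equation*}
For $u \ge u_0$, let $Q(u)$ be the maximum in~\eqref{eq:lpp} for $h=n$ under the constraints $s_i \in [(b_i-1)w, b_i w]$ for $i \in [1,k]$. Suppose that $Y_n(u) > f(u)$ for some $u \in [N,2N)$. The switches of a maximal route define the type $b_i = \lfloor s_i/w \rfloor +1$, for which $u \ge u_0$ and $Q(u) > f(u)$. The number of types is bounded by~\eqref{eq:count}. Hence, it suffices to prove for each type that
\begin{equation}
\mathsf{P}[\exists u \in [u_0,2N) : Q(u) > f(u)] \le 14 \cdot 8^k p .
\label{eq:type}
\end{equation}
At $u_1$ the maximization decouples over the blocks. Therefore, $Q(u_1)$ is a sum as in Lemma~\ref{lem:removal}, with $u_1/w \ge k+r$ blocks and $k_b = |\{i : b_i = b\}|$. For all $x$ it follows that
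\begin{equation}
\mathsf{P}[Q(u_1) > x] \le 8^k (\mathsf{P}[X(u_1) > x] + p) .
\label{eq:compare}
\end{equation}

\emph{Crossings in $[u_1,2N)$:} Here, $Q(u) = Q(u_1) + \xi_n(u_1,u)$. A crossing occurs if and only if $Q(u_1)$ exceeds
\begin{equation*}
x = \min_{u \in [u_1,2N)} \{f(u) - \xi_n(u_1,u)\} ,
\end{equation*}
where $\min \emptyset = \infty$. This threshold is independent of the first $u_1$ columns. Further, $\mathsf{P}[X(u_1) > x] \le p$, since the process $X(u_1)+\xi_n(u_1,u)$ for $u \ge u_1$ is distributed as $X(u)$. Applying~\eqref{eq:compare} conditionally on $x$ bounds the probability of a crossing by $2 \cdot 8^k p$.

\emph{Crossings in $[u_0,u_1)$:} Let $\mu_\ell$ be a median of $X(\ell)$ and
\begin{equation*}
g = \min_{u \in [u_0,u_1)} \{f(u) + \mu_{u_1-u}\} .
\end{equation*}
If $g=\infty$, no crossing is possible. Otherwise, let $u^*$ attain the minimum. The event that the first crossing in $[u_0,u_1)$ occurs at $u$ depends on the first $u$ columns only. Independently of it, $\xi_n(u,u_1) \ge \mu_{u_1-u}$ with probability at least $1/2$, and then $Q(u_1) \ge Q(u)+\xi_n(u,u_1) > g$. By~\eqref{eq:compare}, the probability of a crossing is at most
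\begin{equation}
2 \, \mathsf{P}[Q(u_1) > g] \le 2 \cdot 8^k (\mathsf{P}[H] + p),
\label{eq:inside}
\end{equation}
where $H = \{X(u_1) > g\}$.

To bound $\mathsf{P}[H]$, let $\ell = u_1-u^* \le w$. If $H$ occurs and $\xi_1(u^*,u_1) \le \mu_\ell$, then $X(u^*) > f(u^*)$. Among the first $u_1 \ge rw$ steps of $X$, choose $r$ disjoint groups of size $\ell$. Let $\Gamma$ be the fraction of these groups whose sum is at most $\mu_\ell$. Then $\mathsf{E}[\Gamma] \ge 1/2$, and $H$ is invariant under permutations of the first $u_1$ steps. With Hoeffding's inequality,
\begin{equation*}
p \ge \mathsf{P}[H, \, \xi_1(u^*,u_1) \le \mu_\ell] = \mathsf{E}[1_H \Gamma] \ge \frac{\mathsf{P}[H] - e^{-r/8}}{4} .
\end{equation*}
Thus, $\mathsf{P}[H] \le 5p$, and~\eqref{eq:inside} is at most $12 \cdot 8^k p$. Adding the two cases proves~\eqref{eq:type}.
\end{proof}

\subsection{Combination of Time Scales}
\label{sec:combination}
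The crossing probabilities of the $K$ time scales could a priori add up to $K$ times the overall crossing probability. The following lemma excludes this. It is a quantitative form of the Borel--Cantelli lemma for dyadic blocks of a random walk~\cite{baum}. The covariance estimate is of the kind that is known for the maximal correlation of partial sums~\cite{dembo}.
\begin{lem}[Near independence of time scales]
\label{lem:scales}
Let $E_j$, for $j$ in a finite set of non-negative integers, be events such that $E_j$ is determined by the first $2^{j+1}$ columns and is invariant under permutations of the first $2^j$ columns. With $\sigma = \sum_j \mathsf{P}[E_j]$, it holds that $\mathsf{P}[\bigcup_j E_j] \ge \sigma/(\sigma+8)$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:scales}]
For $i<j$, split the first $2^j$ columns into $r = 2^{j-i-1}$ consecutive groups of size $2^{i+1}$. Let $I_1,\dots,I_r$ be the indicator of $E_i$ evaluated on each of the groups. These variables are iid and $I_1 = 1_{E_i}$. By the invariance of $E_j$, all of them have the same covariance with $1_{E_j}$, and so does their average. The Cauchy--Schwarz inequality gives
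\begin{equation*}
\mathsf{Cov}[1_{E_i},1_{E_j}] \le \sqrt{\frac{\mathsf{P}[E_i] \, \mathsf{P}[E_j]}{r}} \le \frac{\mathsf{P}[E_i]+\mathsf{P}[E_j]}{2\sqrt{r}} .
\end{equation*}
Hence, $\nu = \sum_j 1_{E_j}$ has mean $\sigma$ and variance at most $\sigma (1+2\sum_{d \ge 0} 2^{-d/2}) \le 8\sigma$. For $\sigma>0$, the claim follows from the second moment inequality $\mathsf{P}[\nu>0] \ge \mathsf{E}[\nu]^2/\mathsf{E}[\nu^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Let $p$ be the crossing probability of $X$. If $p > 1/9$, then $\Phi_t(p) > 1$, so assume $p \le 1/9$. Put $f(u)=\infty$ for $u>t$. For $j \in [0,K)$, let $E_j$ be the event that $X$ crosses $f$ in $[2^j,2^{j+1})$. Lemma~\ref{lem:scales} gives $\sigma \le 8p/(1-p) \le 9p$. Since $\phi$ is increasing and concave with $\phi(0)=0$,
\begin{equation*}
\sum_{j=0}^{K-1} \phi(\mathsf{P}[E_j]) \le K \phi(9p/K) \le 9K\phi(p/K) .
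\end{equation*}
Summing the bound of Lemma~\ref{lem:scale} over the time scales yields $\Phi_t(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first two inequalities follow from Lemma~\ref{lem:order}. For the third, we condition on $\mathcal{S}$ and on the wake-up times. Let $\xi_i(v) = -Z^{n+1-i}(t+1-v)$ for $i \in [1,n]$ and $v \in [1,t]$. With $u = t-\tau'$, Lemma~\ref{lem:order} gives
\begin{equation*}
S^{one}(\tau,t) = -X(u), \qquad S^{net}(\tau,t) \ge -Y_n(u) .
\end{equation*}
Define $f(u) = \min\{-\mathcal{S}(\tau,t) : \tau \in [0,t], \, t-\tau' = u\}$ for $u \in [0,t]$, where again $\min \emptyset = \infty$. Let $p$ be the conditional violation probability for $S^{one}$. If $f(0)<0$, then $p=1$ and $\Phi_t(p)>1$. Otherwise, $p$ is the probability that $X$ crosses $f$ in $[1,t]$, and a violation by $S^{net}$ implies that $Y_n$ crosses $f$ in $[1,t]$, so that Theorem~\ref{thm:walk} applies. In both cases, the conditional violation probability for $S^{net}$ is at most $\Phi_t(p)$. By Jensen's inequality, $\mathsf{V}[S^{net}] \le \mathsf{E}[\Phi_t(p)] \le \Phi_t(\mathsf{V}[S^{one}])$.
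\end{proof}

\section{Derivation of the Lower Bound}
\label{sec:lower}
Throughout this section, the assumptions of Theorem~\ref{thm:lower} hold. We show that over short intervals the burst response reveals only the last link (Sec.~\ref{sec:saturation}). We then construct an estimate that spreads $\varepsilon$ over many short time scales, on each of which the tandem has many routes to violate it (Sec.~\ref{sec:construction}).

The underlying effects are known in Gaussian limits. The fluctuations of long tandems are studied in~\cite{glynn}, and their Brownian limit is the largest eigenvalue of a Gaussian Hermitian matrix~\cite{baryshnikov}, whose tail has a polynomial prefactor. A similar prefactor changes the integral test for the law of the iterated logarithm if the steps of a Gaussian walk are resampled~\cite{khoshnevisan}. We give a direct argument, because we need bounds that are uniform in $n$, $t$, and $\varepsilon$.

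\subsection{Saturation of the Last Link}
\label{sec:saturation}
\begin{lem}[Saturation]
\label{lem:saturation}
Let $U$ be an integer with $1 \le U \le t^{1/4}$. With probability at least $1-\varepsilon/2$, it holds that $S^{br}(t-u,t) = \widetilde{S}^n(t-u,t)$ for all $u \in [0,U]$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:saturation}]
For $s \in [0,t-U]$, the usual exchange of crossing paths gives
\begin{equation}
S^{br}(t-U,t) \ge S^{net}(s,t) - S^{net}(s,t-U) .
\label{eq:quadrangle}
\end{equation}
In detail, let $\pi$ and $\pi'$ be minimal routes on $(0,t]$ and $(s,t-U]$. Using $\pi$ up to $s$ and then $\max\{\pi,\pi'\}$ gives a route on $(0,t-U]$. Using $\min\{\pi,\pi'\}$ up to $t-U$ and then $\pi$ gives a route on $(s,t]$. The two new routes have the same total weight as $\pi$ and $\pi'$, which proves~\eqref{eq:quadrangle}.

Next, consider
\begin{equation*}
\omega_s = \widetilde{S}^{net}(s,t-U) + \widetilde{S}^n(t-U,t) - \widetilde{S}^{net}(s,t) .
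\end{equation*}
This is a non-negative integer, since a route can be continued at link $n$. If $T \le s$ and $\omega_s=0$, then~\eqref{eq:quadrangle} gives $S^{br}(t-U,t) \ge \widetilde{S}^n(t-U,t)$. By Lemma~\ref{lem:order}, $S^{br}(v-1,v) \le Z^n(v)$ for every slot $v$, so that equality must hold in each slot of $(t-U,t]$. As $\mathsf{P}[T>t/2] \le \varepsilon/4$, it remains to find $s \ge t/2$ with $\mathsf{E}[\omega_s] \le \varepsilon/4$.

Let $a(u) = u/2 - \mathsf{E}[\widetilde{S}^{net}(0,u)]$. By~\eqref{eq:routes} and Doob's $L^2$ inequality,
\begin{equation*}
a(u) \le 2 \sum_{i=1}^{n} \mathsf{E}\Bigl[\max_{v \le u} |\widetilde{S}^i(0,v) - v/2|\Bigr] \le 2n\sqrt{u} .
\end{equation*}
For $s = t-iU$, stationarity gives $\mathsf{E}[\omega_s] = a(iU)-a((i-1)U)$. Let $I = \lfloor t/(2U) \rfloor \ge t/(4U)$. The sum over $i \in [1,I]$ is $a(IU)$. Hence, for one of these $s \ge t/2$,
\begin{equation*}
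\mathsf{E}[\omega_s] \le 2n\sqrt{U/I} \le 4nU/\sqrt{t} \le 4nt^{-1/4} \le \varepsilon/4 . \qedhere
\end{equation*}
\end{proof}

\subsection{Construction of the Estimates}
\label{sec:construction}
Let $F_u$ be the binomial distribution function for $u$ trials with parameter $1/2$. For $p \in (0,1/4]$, let $x(u,p)$ be the largest integer $x$ with $F_u(x) \le p$. If $u \ge 8\ln(1/p)$ is a multiple of four, then
\begin{equation}
p/4 \le F_u(x(u,p)) \le p .
\label{eq:quantile}
\end{equation}
To see this, note that $F_u(u/4) \le e^{-u/8} \le p$. Hence, $x = x(u,p) \ge u/4$, and $p < F_u(x+1) \le F_u(x)(u+1)/(x+1) \le 4F_u(x)$.

We use the interval lengths $u_j = 2^{j+1}$ for $j$ in
\begin{equation*}
J = \{j : t^{1/8} \le 2^{j+1} \le t^{1/4}\} .
\end{equation*}
Since $t \ge 2^{56}$, we have $K \ge |J| \ge (\log_2 t)/8-1 \ge K/10$. Both $K$ and $2/\varepsilon$ are at most $t^{1/8}$, and $16 \ln x \le x$ for $x \ge 128$. Therefore, all $j \in J$ satisfy
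\begin{equation}
u_j \ge 8\ln(2K/\varepsilon), \qquad u_j \ge 64n .
\label{eq:large}
\end{equation}

Finally, we use two published facts. The first is the small-set expansion theorem~\cite[Sec.~9.5]{odonnell}. Let $H$ be a set of bit strings that has probability $p$ under the uniform distribution. If each bit of a uniform string is resampled independently with probability $\delta$, then both the old and the new string are in $H$ with probability at most $p^{2/(2-\delta)}$. The second is that an integer mean of a binomial distribution is also its median~\cite{kaas}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We arrange the increments such that row $i$ and column $v$ hold $Z^{n+1-i}(t+1-v)$. Sleep only reduces the service. Hence, $S^{net}(t-u,t)$ is at most the weight of any route through the first $u$ columns.

i) Let $p = \varepsilon/(2K)$, $L = \ln(1/p)$, and $x_j = x(u_j,p)$. We select
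\begin{equation*}
\Psi_t = \{S^{br}(t-u_j,t) \ge x_j+1, \, \forall j \in J\} .
\end{equation*}
By Lemma~\ref{lem:saturation}, the complement of $\Psi_t$ has probability at most $\varepsilon/2 + |J|p \le \varepsilon$. The resulting burst estimate~\eqref{eq:estimate} is violated whenever, for some $j \in J$, a route through the first $u_j$ columns has weight at most $x_j$.

Fix $j$ and write $u=u_j$, $p_j = F_u(x_j)$, and $z = \lfloor u/(2k) \rfloor$. We consider the $z^k$ routes with the switches
\begin{equation*}
s_i = u/2 + (i-1)z + a_i, \qquad a_i \in [1,z], \; i \in [1,k] .
\end{equation*}
Let $\nu$ count those of weight at most $x_j$, and let $E_j = \{\nu>0\}$. Then $\mathsf{E}[\nu] = z^k p_j$. Two of the routes use different rows in exactly $d = \sum_i |a_i-a_i'|$ columns. The probability that both are counted is
\begin{equation*}
\chi(d) = \mathsf{E}\bigl[\mathsf{P}[H \mid \text{the first } u-d \text{ bits}]^2\bigr] ,
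\end{equation*}
where $H$ is the event that $u$ uniform bits have a sum of at most $x_j$. By Jensen's inequality, $\chi$ is non-increasing. Let $d'$ be binomial with $u$ trials and parameter $d/u$, so that $\mathsf{P}[d' \le d] \ge 1/2$. Since $H$ is symmetric, $\mathsf{E}[\chi(d')]$ is the probability in the small-set expansion theorem for $\delta = d/u$. Hence,
\begin{equation*}
\chi(d) \le 2\,\mathsf{E}[\chi(d')] \le 2 p_j^{1+d/(2u)} \le 2p_j e^{-dL/(2u)} .
\end{equation*}
Summing over all pairs of routes gives
\begin{equation*}
\mathsf{E}[\nu^2] \le 2p_j z^k \Bigl(\sum_{a \in \mathbb{Z}} e^{-|a|L/(2u)}\Bigr)^k \le 2p_j z^k \Bigl(1+\frac{4u}{L}\Bigr)^k .
\end{equation*}
By~\eqref{eq:large}, $z \ge 0.45\,u/k$ and $1+4u/L \le 4.5\,u/L$. The second moment inequality yields $\mathsf{P}[E_j] \ge (p_j/2) (L/(10k))^k$. Also, $\mathsf{P}[E_j] \ge p_j$. With~\eqref{eq:quantile} and $\Lambda \le 1+L/k$, it follows that
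\begin{equation*}
\mathsf{P}[E_j] \ge \frac{p}{8} \max\Bigl\{1,\frac{L}{10k}\Bigr\}^k \ge \frac{\varepsilon}{16K} \Bigl(\frac{\Lambda}{11}\Bigr)^k .
\end{equation*}
All of the routes use row one in the first $u/2 = 2^j$ columns, so that Lemma~\ref{lem:scales} applies to the events $E_j$. From $|J| \ge K/10$ we obtain $\sigma \ge 8y$, and thus $\mathsf{V}[S^{net}] \ge y/(1+y)$.

ii) Take a single length $u=u_j$, let $x = x(u,\varepsilon/2)$, and select $\Psi_t = \{S^{br}(t-u,t) \ge x+1\}$. As before, this gives a burst estimate of level $\varepsilon$. By~\eqref{eq:quantile}, $F_u(x) \ge \varepsilon/8$, and Hoeffding's inequality implies
\begin{equation*}
x \ge u/2 - \sqrt{u\ln(8/\varepsilon)/2} \ge u/2 - \sqrt{ku/128} .
\end{equation*}
Form $k$ consecutive zones of $z = \lfloor u/k \rfloor \ge u/(2k)$ columns each. In zone $i$, use whichever of the rows $i$ and $i+1$ has the smaller sum, and use row $n$ in the remaining columns. This defines a route. In each zone, the difference of the two sums has mean absolute value $z\binom{2z}{z}4^{-z} \ge \sqrt{z}/2$. Their minimum therefore has a mean of at most $z/2-\sqrt{z}/4$. Its variance is at most the sum of the two variances, i.e., $z/2$. The zones are independent, so that the weight of the route has variance at most $u/2$ and mean at most
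\begin{equation*}
u/2 - k\sqrt{z}/4 \le u/2 - 2\sqrt{ku/128} .
\end{equation*}
By Chebyshev's inequality, the weight exceeds $x$ with probability at most $64/k$. Finally, $k \ge 64\ln 16 > 128$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
We quantified the optimism that super-additivity causes in burst probing. For tandems of $n$ links with iid service increments and wake-up times that are independent of them, the nominal violation probability is exceeded at most by a factor of $(C\Lambda)^{n-1}$, whatever the distributions and the shape of the estimate. For Bernoulli links and large $t$, this factor is attained up to the constant $C$, until the estimate fails with constant probability. The same inequality reduces transient end-to-end backlog and delay bounds to those of a single link. Two examples showed that the result does not extend to arbitrary heterogeneous links or to links with memory, so that a second probing phase retains its purpose if the network is unknown. The best constants, and conditions under which links with a short memory behave like links with iid increments, remain open.

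\end{document}
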